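\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\boldsymbol{x}}

\title{Square Trees: A Simple Construction of Deep Neural Networks\\
with Rectified Power Units via Shifted Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In their work on ChebNet [S.~Tang, B.~Li and H.~Yu, arXiv:1911.05467], Tang, Li and Yu proved that a Chebyshev expansion of degree $n$ is represented exactly by a network of rectified quadratic units with at most $\lfloor\log_2 n\rfloor+1$ hidden layers and $\cO(n)$ nodes and nonzero weights. We give a proof that uses no multiplication subnetwork, no identity subnetwork and no Chebyshev recurrence. The network is the binary tree with root $x$ in which every vertex $u$ has the children $u^2$ and $(u+1)^2$, and a comparison of degrees shows that it works. Its depth is the least possible for $n\ge2$. It has at most $4n$ nodes and $8n+5$ nonzero weights, and only its output layer depends on the polynomial. The same argument applies to all higher rectified powers.
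\end{abstract}

\noindent\textbf{Keywords:} Deep neural networks, Rectified power units, Exact representation, Chebyshev expansion

\noindent\textbf{MSC Classification:} 68T07, 41A10, 65D15

\section{Introduction}

Neural networks can approximate every continuous function on a compact set \cite{Cy,HSW}. Rates of approximation are often obtained by letting a deep network imitate a polynomial, see e.g.\ \cite{Ya}. For the rectified power units (RePU)
\[
\sigma_s(x)=\max\{0,x\}^s,\qquad s=2,3,\ldots,
\]
the imitation can be exact, and one asks how small the network can be. The main theorem of Tang, Li and Yu answers this as follows, with $T_j$ denoting the Chebyshev polynomial of degree $j$.

\begin{theorem}[{\cite[Theorem 3]{TLY}}]\label{thm:TLY}
Let $n\ge1$ and $p=\sum_{j=0}^n c_jT_j$ with $c_n\ne0$. Some $\sigma_2$ network with at most $\lfloor\log_2n\rfloor+1$ hidden layers, $\cO(n)$ nodes and $\cO(n)$ nonzero weights equals $p$ on all of $\R$.
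\end{theorem}

Mhaskar \cite{Mh} represented a polynomial as a combination of shifted powers $(x+b_i)^{2^k}$, each computed by its own chain of $k$ squarings; see also He, Mao and Xu \cite{HMX}. This costs $\cO(n\log n)$ nodes. Li, Tang and Yu \cite[Theorem 2.2]{LTY} removed the logarithm by the splitting $p=r+x^{2^m}q$, with at most $9n$ nodes and $61n$ nonzero weights. Their result also implies Theorem~\ref{thm:TLY}, whose conclusion does not refer to a basis. The proof in \cite{TLY} uses the splitting $p=r+T_{2^m}q$, which behaves better numerically.

Another approach builds a table of basis polynomials and doubles the degree at each stage. Opschoor, Schwab and Zech \cite{OSZ} did this for monomials, and Opschoor and Schwab \cite{OS} for Chebyshev polynomials in ReLU networks. One can also factor a polynomial and multiply the factors, as is done for orthogonal polynomials in \cite{DW,ABDM}.

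All these routes to linear size first design an arithmetic circuit and then simulate it. Products are replaced by subnetworks based on $4uv=(u+v)^2-(u-v)^2$, and values needed later are carried along by identity subnetworks. In this paper we avoid the simulation. We split a polynomial as
\begin{equation}\label{eq:split}
p(x)=q(x^2)+r\big((x+1)^2\big),
\end{equation}
where $q$ and $r$ have half the degree, and we repeat. Shifting and squaring a nonnegative number is exactly what one $\sigma_2$ node does, so the recursion tree is itself the network. We call it the \emph{square tree}. It has the following benefits.
\begin{enumerate}
\item The only algebra needed is that $(x+1)^{2j}-x^{2j}$ has degree $2j-1$. No value is carried forward, and different branches meet only at the output.
\item Counting the nodes amounts to counting the vertices of a binary tree.
\item The hidden layers do not depend on the coefficients of $p$, and all their weights lie in $\{0,\pm1\}$. The constants $9$ and $61$ of \cite{LTY} drop to $4$ and $8$.
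\end{enumerate}

The closest earlier construction is Mhaskar's, which also uses only shifts and powers. His chains shift once, at the input. Ours shift before every squaring, which lets them share their initial segments and removes the factor $\log n$. Taking differences of shifted powers to reach the missing degrees is a classical device, used for tanh networks by De Ryck, Lanthaler and Mishra \cite[Eq.~(25)]{DLM}. Likewise, \eqref{eq:split} is a polynomial form of the known exercise that every real function is a sum of two functions whose graphs have a vertical axis of symmetry. What is new, to our knowledge, is iterating \eqref{eq:split} to obtain a network of linear size.

Section~2 contains the complete proof of Theorem~\ref{thm:TLY}, which consists of Lemma~\ref{lem:split} and Theorem~\ref{thm:main}, and then treats several variables. Section~3 concerns smooth functions. Section~4 gives an example and discusses conditioning, and Section~5 concludes. General RePUs are treated in the appendix.

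\section{Construction of the networks}

We use the network model of \cite{TLY}. A $\sigma_s$ network with $k$ hidden layers maps $\bx_0\in\R^d$ to $A_{k+1}\bx_k+b_{k+1}$, where
\[
\bx_j=\sigma_s(A_j\bx_{j-1}+b_j),\qquad j=1,\ldots,k,
\]
and $\sigma_s$ acts on each component. The components of $\bx_1,\ldots,\bx_k$ are the \emph{nodes}, and the entries of all $A_j$ and $b_j$ are the \emph{weights}. We write $P_m$ for the space of real polynomials in one variable of degree at most $m$.

\begin{lemma}\label{lem:split}
Every $p\in P_{2m}$ has the form $p(x)=q(x^2)+r\big((x+1)^2\big)$ with $q,r\in P_m$.
\end{lemma}

\begin{proof}
The polynomials of this form make up a linear subspace of $P_{2m}$. It contains $1$, and it contains $x^{2j}$ and $(x+1)^{2j}-x^{2j}$ for $1\le j\le m$. So it contains a polynomial of each degree $0,1,\ldots,2m$, and hence equals $P_{2m}$.
\end{proof}

\subsection{Networks for univariate polynomial expansions}

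The next theorem contains Theorem~\ref{thm:TLY}, since its depth $k$ is at most $\lfloor\log_2n\rfloor+1$.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $k=\max\{1,\lceil\log_2n\rceil\}$. Every $p\in P_n$ is represented exactly on $\R$ by a $\sigma_2$ network with $k$ hidden layers, at most $4n$ nodes and at most $8n+5$ nonzero weights.
\end{theorem}

\begin{proof}
Note that $n\le2^k\le2n$. Form the binary tree of polynomials with root $x$ in which each vertex $u$ has the children $u^2$ and $(u+1)^2$. Let $B_j$ be the list of its $2^j$ vertices at level $j$. For $j=0,\ldots,k$ we can write
\begin{equation}\label{eq:level}
p(x)=\sum_{u\in B_j}q_u\big(u(x)\big),\qquad q_u\in P_{2^{k-j}}.
\end{equation}
Indeed, this is trivial for $j=0$, and applying Lemma~\ref{lem:split} to each $q_u$ leads from $j$ to $j+1$. For $j=k$ the $q_u$ have degree at most one, so $p$ is an affine function of the vertices in $B_k$.

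Take level $j$ as hidden layer $j$. The two vertices at level $1$ use two nodes each, by $t^2=\sigma_2(t)+\sigma_2(-t)$. Every deeper vertex is a single node $\sigma_2(u)$ or $\sigma_2(u+1)$, because its parent $u$ is a square and hence nonnegative. The output layer then forms $p$.

There are $4+\sum_{j=2}^k2^j=2^{k+1}\le4n$ nodes. Each has one incoming edge, except that the four nodes of layer $2$ have two. Half of the nodes have a nonzero bias. For $k\ge2$ the output layer has $2^k+1$ weights, so the number of nonzero weights is at most
\[
(2^{k+1}+4)+2^k+(2^k+1)\le8n+5.
\]
For $k=1$ it is at most $4+2+5=11$.
\end{proof}

\begin{remark}
If $p$ has degree $n\ge2$, the depth cannot be lowered. By induction over the layers, a $\sigma_2$ network with $L$ hidden layers agrees for all large $x$ with a polynomial of degree at most $2^L$. This lower bound is the one in \cite[Theorem 2.1]{LTY}.
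\end{remark}

\begin{remark}\label{rmk:basis}
The constant $1$ and the $2^k$ members of $B_k$ span $P_{2^k}$, so they form a basis of it. The coefficients of $p$ in this basis, which are the output weights, therefore depend linearly on $p$.
\end{remark}

\subsection{Networks for multivariate polynomial expansions}

In \cite[Theorems 4--6]{TLY}, Theorem~\ref{thm:TLY} is extended to several variables by an induction on the dimension that reuses the ChebNet construction. For completeness we prove these extensions without it. This subsection is independent of the previous one. It does use products, and its method, the dyadic grouping of monomials by total degree, is that of Opschoor, Schwab and Zech \cite{OSZ}.

A set $\Lambda\subset\mathbb N_0^d$ is \emph{downward closed} if $\nu\in\Lambda$ and $0\le\mu\le\nu$ (componentwise) imply $\mu\in\Lambda$. We write $|\nu|=\nu_1+\cdots+\nu_d$.

\begin{theorem}\label{thm:multi}
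Let $\Lambda$ be downward closed with $n\ge2$ elements, and let $D=\max_{\nu\in\Lambda}|\nu|$. Every $p\in\operatorname{span}\{\bx^\nu:\nu\in\Lambda\}$ is represented exactly on $\R^d$ by a $\sigma_2$ network with $k=\max\{1,\lceil\log_2D\rceil\}$ hidden layers and $\cO(n)$ nodes and nonzero weights. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $\Lambda_j=\{\nu\in\Lambda:2^{j-1}\le|\nu|\le2^j\}$, and let $p_j$ be the sum of the terms of $p$ of degree at most $2^j$. Then $p_0$ and the $\bx^\nu$ with $\nu\in\Lambda_0$ are affine in the input. For $j\ge1$ and $\nu\in\Lambda_j$, split $\bx^\nu$ into two monomials of degrees $\lceil|\nu|/2\rceil$ and $\lfloor|\nu|/2\rfloor$. Each factor is $1$ or has its exponent in $\Lambda_{j-1}$. Layer $j$ computes these $|\Lambda_j|$ products and the product $p_{j-1}\cdot1$ by
\[
4uv=\sigma_2(u+v)+\sigma_2(-u-v)-\sigma_2(u-v)-\sigma_2(v-u).
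\]
It has $M_j=4|\Lambda_j|+4$ nodes, and $p_j$ is a linear combination of them. The output is $p_k=p$.

Each $\nu$ lies in at most two of the $\Lambda_j$. Also $k\le D<n$, because $\Lambda$ contains an exponent of each degree $0,\ldots,D$. Hence $\sum_{j=1}^kM_j\le12n$. A node that belongs to a monomial has at most $9$ nonzero weights. Each of the other four nodes of layer $j$ has at most $M_{j-1}+1$, where $M_0=|\Lambda_0|$, and the output has at most $M_k$. The total is $\cO(n)$.
\end{proof}

\begin{remark}
Let $N_i\ge1$ be the largest exponent of $x_i$ in $\Lambda$, and put $K=\sum_{i=1}^d\lfloor\log_2N_i\rfloor+d$. Then $D\le\sum_iN_i<\prod_i(N_i+1)\le2^K$. So $k\le K$, which is the depth bound of \cite[Theorem 6]{TLY}. Theorems 4 and 5 there are the cases of total degree $N$, with $n=\binom{N+d}{d}$, and of degree $N$ in each variable, with $n=(N+1)^d$.
\end{remark}

\section{Approximating smooth functions}

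Fix the hidden layers of the square tree of depth $k\ge2$ and let the output layer vary. By Remark~\ref{rmk:basis}, the functions obtained are exactly the members of $P_{2^k}$. So, in any norm, the best approximation of a function $f$ by this one family of networks is its best approximation by polynomials of degree at most $2^k$. The family contains all Chebyshev truncations and interpolants of $f$ up to that degree. Their error estimates, including spectral convergence for smooth $f$, therefore hold unchanged for networks with $2^{k+1}$ nodes.

\section{An example}

Take $p=T_3=4x^3-3x$, so that $k=2$. Removing leading terms one at a time with the polynomials in the proof of Lemma~\ref{lem:split} gives \eqref{eq:split} with
\[
q(y)=-y^2-\tfrac52y+\tfrac52,\qquad r(y)=y^2-\tfrac72y.
\]
Splitting $q$ and $r$ in the same way gives
\[
4T_3(x)=22+x^4-5(x^2+1)^2+11(x+1)^4-7\big((x+1)^2+1\big)^2.
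\]
The four nonconstant polynomials on the right are the four nodes of the second hidden layer.

Theorem~\ref{thm:main}, like Theorem~\ref{thm:TLY}, is a statement in exact arithmetic. The favorable conditioning of ChebNet is a separate finding of \cite{TLY}, supported there by numerical experiments, and we do not claim it for the square tree. In fact, at $x=1$ the values of the members of $B_k$ range from $1$ to at least $2^{2^k}$. For floating-point work at high degree, the Chebyshev constructions of \cite{TLY,OS} remain preferable.

\section{Conclusion}

Every polynomial is a polynomial in $x^2$ plus a polynomial in $(x+1)^2$, both of about half the degree. Repeating this splitting proves the main theorem of \cite{TLY} with optimal depth and small explicit constants. The resulting network is a fixed binary tree followed by one affine map.

\appendix
\section{Univariate polynomials with general RePUs}

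The appendix of \cite{TLY} gives $\sigma_s$ networks with $\lceil\log_sn\rceil+1$ hidden layers, $\cO(n)$ nodes and $\cO(sn)$ nonzero weights. An $s$-ary tree gives the same result, with one layer fewer when $n\ge2$.

\begin{theorem}\label{thm:s}
Let $s\ge2$, $n\ge1$ and $k=\max\{1,\lceil\log_sn\rceil\}$. Every $p\in P_n$ is represented exactly on $\R$ by a $\sigma_s$ network with $k$ hidden layers, at most $8n+2s$ nodes and $\cO(sn)$ nonzero weights. The implied constant is absolute.
\end{theorem}

The term $2s$ is the cost of one layer representing $P_s$, which the constructions of \cite{TLY,PowerNet} also incur. We need the following form of Lemma~\ref{lem:split}. Its case $m=1$ is classical, see e.g.\ \cite[Lemma 1]{PowerNet}.

\begin{lemma}\label{lem:s}
Let $t,m\ge1$. Every $p\in P_{tm}$ has the form $p(x)=\sum_{i=0}^{t-1}q_i\big((x+i)^t\big)$ with $q_i\in P_m$.
\end{lemma}

\begin{proof}
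The operator $\Delta f(x)=f(x+1)-f(x)$ lowers the degree of a nonconstant polynomial by exactly one. The sums in question form a subspace of $P_{tm}$ that contains $1$ and all $\Delta^\ell x^{tj}$ with $0\le\ell<t$ and $1\le j\le m$. The degrees $tj-\ell$ run through $1,\ldots,tm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:s}]
We use the identity $y^s=\sigma_s(y)+(-1)^s\sigma_s(-y)$. Let the first layer consist of the $2s$ nodes $\sigma_s(\pm(x+i))$, $0\le i<s$. By Lemma~\ref{lem:s} with $t=s$ and $m=1$, every member of $P_s$ is an affine function of these nodes. This settles the case $n\le s$, with at most $6s+1$ weights.

For $n>s$ put $t=\lceil n/s^{k-1}\rceil$, so that $t\le s$ and $n\le ts^{k-1}<2n$. Define the lists
\[
B_1=\big((x+i)^t:0\le i<t\big),\qquad
B_{j+1}=\big((u+i)^s:u\in B_j,\ 0\le i<s\big).
\]
Apply Lemma~\ref{lem:s} once with exponent $t$, and then $k-1$ times with exponent $s$ to every summand, as in \eqref{eq:level}. It follows that $p$ is an affine function of the members of $B_k$.

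The members of $B_1$ lie in $P_s$, so they are affine functions of the first layer. For $2\le j\le k$, let layer $j$ consist of the two nodes $\sigma_s(\pm(u+i))$ for each member $(u+i)^s$ of $B_j$. These layers have
\[
2t(s+s^2+\cdots+s^{k-1})\le4ts^{k-1}<8n
\]
nodes in all, each with at most $2s+1$ nonzero weights. The first layer has at most $4s$ weights, and the output layer has $2ts^{k-1}+1\le4n$. The total is $\cO(sn)$.
\end{proof}

\end{document}
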